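# How Many Rankings Does a Tournament Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A random utility model (RUM) is a distribution over the permutations of $n$ items, and the usual way to shrink one is to keep a few samples. We ask whether freely chosen permutations and weights can do better when only head-to-head probabilities must be preserved. For error $\epsilon$ on every pair, we show that $\Theta(\min\{n^2,\epsilon^{-2}\log(2+\epsilon n)\})$ permutations are necessary and sufficient. In particular, quadratically many are needed at error $1/n$, where counting suggests linearly many. For average error $\epsilon\ge n^{-1/2}$ the answer is $\Theta(\epsilon^{-2})$, and for smaller errors we determine it up to logarithmic factors. If size is measured in bits, on the other hand, sampling wastes a factor of $\log n$, which we remove in polynomial time.

## 1. Introduction

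A RUM describes a population of users, each of whom ranks $n$ items and selects the best one on offer. Its *tournament matrix* records the probability that one item beats another. Almanza et al. (2022) showed how to fit a RUM to such a matrix. The fitted models are large: on each of their five election datasets, the support has $\binom n2+1$ permutations. They also showed that $O(\epsilon^{-2})$ samples from a RUM preserve its matrix to average error $\epsilon$, and observed that selecting and reweighting permutations does much better on their data.

Is sampling the right way to compress a tournament matrix? There is a good reason to doubt it. At precision $1/n$ the matrix holds $O(n^2\log n)$ bits, while a single permutation holds $\Theta(n\log n)$. One might therefore expect $O(n)$ well-designed permutations to do the job of $n^2$ samples. If only the majority winner of each contest matters, the analogous count does give the right answer (Stearns, 1959; Erdős & Moser, 1964).

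We show that sampling is essentially optimal in the number of permutations, but not in the number of bits. In the table, $\epsilon$ is at most a small absolute constant.

| Resource | Error | Sampling | This paper | Range |
|---|---|---|---|---|
| Permutations | uniform | $O(\epsilon^{-2}\log n)$ | $\Theta(\min\{n^2,\epsilon^{-2}\log(2+\epsilon n)\})$ | all $\epsilon$ |
| Permutations | average | $O(\epsilon^{-2})$ | $\Theta(\epsilon^{-2})$ | $\epsilon\ge n^{-1/2}$ |
| Permutations | average | $O(\epsilon^{-2})$ | $\Omega(\min\{n^2,\epsilon^{-2}/\log^4(1/\epsilon)\})$ | all $\epsilon$ |
| Bits | uniform | $O(\epsilon^{-2}n\log^2 n)$ | $\Theta(\epsilon^{-2}n\log n)$ | $\epsilon\ge n^{-0.49}$ |
| Bits | average | $O(\epsilon^{-2}n\log n)$ | $\Theta(\epsilon^{-2}n)$ | $\epsilon\ge n^{-1/2}$ |

**Our approach.** To get past counting, we must stop the approximating RUM from exploiting its $n!$ options. We build a tournament matrix that acts as a proof checker: any RUM close to it must pass a collection of linearity tests. Its permutations can then be decoded into a short list of codewords, on which a dimension argument applies.

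For the upper bound on bits, we show that every RUM has a *dictionary*. Once a short key has been stored, each permutation can be written with $O(n)$ bits, and each pair is misordered with probability at most $1\%$.

**Implications.**

- For uniform error, tournament matrices of RUMs are as hard to sparsify, up to constants, as the points of any polytope in $[0,1]^{\binom n2}$. This holds at every accuracy.
- Quadratic supports are not an artifact of exact fitting. They can be unavoidable at average error $\Theta(1/(n\log^2n))$.
- The $O(\epsilon^{-2}n\log n)$ bits that Almanza et al. (2022) spend on average error suffice for a guarantee on every pair.

Section 2 discusses earlier work and Section 3 sets up our tools. Section 4 treats support size for uniform error, Section 5 treats bits, and Section 6 treats support size for average error. Section 7 concludes. Three auxiliary lemmas are proved in the Supplementary Material.

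## 2. Related work

The sampling bounds in the table are due to Chierichetti et al. (2021) for uniform error and to Almanza et al. (2022) for average error. Chierichetti et al. (2021; 2026) prove that $\Omega(n^2)$ bits are needed to preserve slates of *all* sizes to constant error. Those arguments rely on large slates.

Stearns (1959) and Erdős & Moser (1964) show that $\Theta(n/\log n)$ voters are needed to realize every majority relation. Alon (2002) shows that every such relation can be realized with margin $\Omega(n^{-1/2})$. Together these imply that $\Omega(n/\log n)$ equally weighted permutations are needed at uniform error of order $n^{-1/2}$. Our answer at that error is $\Theta(n\log n)$.

Our question is an instance of the approximate Carathéodory problem, whose known lower bounds use polytopes designed for the purpose (Mirrokni et al., 2017). The upper bound in the first row of the table holds for every polytope in the cube, and is a standard consequence of discrepancy theory (Spencer, 1985; Reis & Rothvoss, 2022). Our contribution there is the lower bound. Maksimenko (2017) realizes Boolean quadric polytopes as faces of linear ordering polytopes; Lemma 6 is an error-tolerant embedding of the same kind. The tests we embed come from probabilistically checkable proofs (Blum et al., 1993; Bellare et al., 1998).

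Bounds on bits can also be extracted from general entropy estimates, since permutations form a class of VC dimension $n-1$ on pairs. The inequalities of Dudley and Sudakov give $O(\epsilon^{-2}n)$ for average error, and we claim no novelty for that count. For uniform error, inequality (1.4) of Rudelson & Vershynin (2006) gives $O(\epsilon^{-2}n\log n\,(\log\log n)^2)$, without an efficient encoding. Our bound is tight and algorithmic. It parallels results of Indyk & Wagner (2017) and Alon & Klartag (2017) for Euclidean point sets.

## 3. Preliminaries

### 3.1. RUMs and their approximations

Let $\mathbf S_n$ be the set of permutations of $[n]$. For $\pi\in\mathbf S_n$, let $\chi(\pi)$ be the vector of indicators $\mathbf 1[i\prec_\pi j]$, for $i<j$. A RUM is a distribution $D$ on $\mathbf S_n$, and its tournament matrix is $P^D=\mathrm E_{\pi\sim D}\,\chi(\pi)$.

All norms are normalized: $\|v\|_q=(\operatorname{avg}_e|v_e|^q)^{1/q}$. Set $\rho_q(D,D')=\|P^D-P^{D'}\|_q$. Then $\rho_1\le\rho_2\le\rho_\infty$ are the average, root-mean-square, and uniform errors.

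**Definition 1.** *Let $\kappa_q(n,\epsilon)$ be the least $k$ such that every RUM on $[n]$ is within $\rho_q$-distance $\epsilon$ of a RUM supported on at most $k$ permutations. Let $\beta_q(n,\epsilon)$ be the least $b$ such that some set of $2^b$ vectors contains, for every RUM $D$, a vector $Q$ with $\|P^D-Q\|_q\le\epsilon$.*

Carathéodory's theorem gives $\kappa_q\le\binom n2+1$. Throughout, $n\ge n_0$ and $0<\epsilon\le\epsilon_0$ for suitable absolute constants $n_0,\epsilon_0$. All implied constants are absolute, and $\log$ is to base two.

### 3.2. Tools

**Theorem 2** (Spencer (1985))**.** *Any $r$ vectors in $[-1,1]^N$ have a signed sum whose entries are $O(\sqrt{r\log(2+N/r)})$ in absolute value.*

**Theorem 3** (Blum et al. (1993); Bellare et al. (1996))**.** *If $f:\mathbb F_2^h\to\mathbb F_2$ violates $f(a)+f(b)=f(a+b)$ on a $\delta$ fraction of the pairs $(a,b)$, then $f$ differs from some linear function on at most a $\delta$ fraction of its domain.*

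**Lemma 4.** *(i) Covering $\{\pm1\}^N$ by $\|\cdot\|_1$-balls of radius $1/4$ requires at least $2^{N/6}$ balls.*

*(ii) Fix $N$ vectors in $\mathbb R^N$. If each point of $\{\pm1\}^N$ is within $\|\cdot\|_1$-distance $1/8$ of the span of some $k$ of them, then $k=\Omega(N)$.*

For odd $d$, write the majority function on $\{\pm1\}^d$ as $\operatorname{sgn}(\sum_i g_i)=\sum_S M_S\prod_{i\in S}g_i$, and let $\gamma_d=M_{\{1\}}$.

**Lemma 5.** *We have $\gamma_d\ge(2d)^{-1/2}$, and $|M_S|\ge(d2^d)^{-1/2}$ whenever $|S|$ is odd.*

### 3.3. Writing bits into permutations

Let $V=V_1\cup\dots\cup V_\lambda$ be a set of Boolean variables, partitioned into *layers*. As items we take the variables, together with *posts* $p_0,\dots,p_{2\lambda}$.

An assignment $x$ defines a permutation $\pi_x$ as follows. The posts appear in the order $p_0\prec\dots\prec p_{2\lambda}$. A variable $v\in V_i$ lies between $p_{i-1}$ and $p_i$ if $x_v=0$, and between $p_{\lambda+i-1}$ and $p_{\lambda+i}$ if $x_v=1$. Variables in the same gap are sorted by name. Conversely, from *any* permutation we read an assignment by setting $x_v=\mathbf 1[p_\lambda\prec v]$.

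**Lemma 6.** *Let $D$ be supported on permutations of the form $\pi_x$, and let $D'$ be any RUM on the same items. Let $\operatorname{err}(a,b)$ be the absolute difference of their probabilities for $a\prec b$, and put*
$$\eta(v)=\sum_t\operatorname{err}(v,p_t),\qquad \eta_0=\sum_t\operatorname{err}(p_{t-1},p_t).$$
*If $u,v$ lie in different layers, then the laws of $(x_u,x_v)$ under $D$ and $D'$ have total variation distance $O(\operatorname{err}(u,v)+\eta(u)+\eta(v)+\eta_0)$.*

*Proof.* Under $D'$, the posts are out of order with probability at most $\eta_0$. Call $v\in V_i$ *placed* if the posts are in order and $v$ lies in one of its two gaps. Consider
$$I_v=\mathbf 1[p_{i-1}\prec v]-\mathbf 1[p_i\prec v]+\mathbf 1[p_{\lambda+i-1}\prec v]-\mathbf 1[p_{\lambda+i}\prec v].$$
It is always at most $2$, and when the posts are in order it indicates whether $v$ is placed. It equals $1$ under $D$, so its mean under $D'$ is at least $1-\eta(v)$. Hence $v$ is placed with probability at least $1-\eta(v)-2\eta_0$.

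Let $u\in V_i$ and $v\in V_j$, with $i<j$. If both are placed, then $\mathbf 1[v\prec u]=x_u(1-x_v)$. So the two means of $x_u(1-x_v)$ differ by at most the claimed amount. The means of $x_u$ and $x_v$ differ by at most $\eta(u)$ and $\eta(v)$. The joint law is a fixed affine function of these three means. □

## 4. Support Size for Uniform Error

We first show that a tournament matrix can monitor a shallow circuit. A *node* of a circuit is an input or a gate.

**Lemma 7.** *Let $\Gamma$ be a circuit of depth two, with XOR and AND gates of fan-in two and at most $n/7$ nodes. For each distribution $\mu$ on its inputs there is a RUM $D$ on $[n]$ with the following property. If $D'$ has support size $k$ and $\rho_\infty(D,D')\le\epsilon$, then some input distribution $\mu'$ of support size at most $k$ gives every two nodes the same joint law as $\mu$, up to $O(\epsilon)$ in total variation.*

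*Proof.* Put one variable for each input in a first layer. Give each gate four private variables $u,v,w,z$, in four layers reserved for its depth. Constrain $u$ and $v$ to equal the variables representing the gate's arguments, and impose $u+v=w+2z$. An XOR gate is represented by $w$, and an AND gate by $z$. Finally, add two layers, each containing a copy of every node, and constrain the copies to equal the originals.

There are eleven layers and at most $6n/7+23\le n$ items. Let $D$ be the law of $\pi_x$, where $x$ is the correct assignment for an input drawn from $\mu$. Unused items go at the bottom.

Each constraint is an integer linear equation in at most four variables from distinct layers. Its squared residual is a sum of $O(1)$ bounded functions of two such variables. This residual is zero under $D$, and is at least one whenever the constraint fails. By Lemma 6, each constraint fails under $D'$ with probability $O(\epsilon)$.

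Let $\mu'$ be the law of the input variables under $D'$. A node depends on $O(1)$ constraints. So, with probability $1-O(\epsilon)$, its copies hold the value that $\Gamma$ computes from the input variables. Given two nodes, apply Lemma 6 to copies of them in the two different final layers. □

**Theorem 8.** $\kappa_\infty(n,\epsilon)=\Theta(\min\{n^2,\ \epsilon^{-2}\log(2+\epsilon n)\})$.

*Proof.* For the upper bound, approximate the RUM to within $\epsilon/2$ by a uniform distribution on a multiset whose size is a large power of two. Given $2r$ permutations, pair them up and apply Theorem 2 to the $r$ differences of their vectors $\chi$. Keep one permutation from each pair, as the signs dictate. This changes every entry by $O(\sqrt{\log(2+n^2/r)/r})$.

Halving down to $k$ permutations incurs a total error of $O(\sqrt{\log(2+n^2/k)/k})$. This is at most $\epsilon/2$ for some $k=O(\epsilon^{-2}\log(2+\epsilon n))$. Carathéodory's theorem supplies the other term. We turn to the lower bound, and let $k=\kappa_\infty(n,\epsilon)$.

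*The circuit.* Let $h,\ell\ge1$ be integers to be chosen, and let $m=4^h$. An input consists of a bit $\sigma$, a table $f_0:\mathbb F_2^\ell\to\mathbb F_2$, and four tables $f_1,\dots,f_4:\mathbb F_2^h\to\mathbb F_2$. Over $\mathbb F_2$, and for all values of the arguments, the circuit computes the *tests*
$$f_i(a)+f_i(b)+f_i(a+b)\quad(0\le i\le4),\qquad f_0(s)f_0(s')+f_0(s\wedge s'),$$
and the *outputs*
$$X_{s,a_1,a_2}=\sigma+f_0(s)+f_1(a_1)+f_2(a_2),\qquad Y_{a_3,a_4}=f_3(a_3)+f_4(a_4).$$
It has depth two and $O(4^\ell m)$ nodes. Thus Lemma 7 applies if $4^\ell m\le cn$, for an absolute constant $c>0$.

Call an input *honest* if $f_0(s)=s_r$ for some $r\in[\ell]$, and $f_i=\langle\alpha_i,\cdot\rangle$ for $1\le i\le 4$. On an honest input all tests vanish. Writing $a=(a_1,\dots,a_4)$ and $\alpha=(\alpha_1,\dots,\alpha_4)$, we also have
$$X_{s,a_1,a_2}+Y_{a_3,a_4}=\sigma+s_r+\langle\alpha,a\rangle .$$
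Let $\mu$ be any distribution on honest inputs. By Lemma 7 and the definition of $k$, we obtain a distribution $\mu'$ on at most $k$ inputs. Under $\mu'$, each test is nonzero with probability $O(\epsilon)$.

*Decoding.* For an input drawn from $\mu'$, let $F_i$ be a linear function closest to $f_i$, with ties broken by a fixed rule. By Theorem 3, the expected relative distance between $f_i$ and $F_i$ is $O(\epsilon)$.

Fix a point $a$ in the domain of $f_i$. If $f_i(a)\ne F_i(a)$, then for every $b$, either the test at $(a,b)$ is nonzero, or $f_i$ and $F_i$ differ at $b$ or at $a+b$. Averaging over $b$ gives
$$\Pr[f_i(a)\ne F_i(a)]=O(\epsilon)\qquad\text{for every } i \text{ and } a. \tag{1}$$

By (1) and the second family of tests, for each $s,s'$ the quantity $F_0(s)F_0(s')+F_0(s\wedge s')$ is nonzero with probability $O(\epsilon)$. If $F_0$ involves two or more coordinates, this quantity is a nonzero bilinear form, so it is nonzero on at least a quarter of the pairs $(s,s')$. That event therefore has probability $O(\epsilon)$. So does the event $F_0=0$, by (1), because $f_0(1,\dots,1)=1$ with probability $1-O(\epsilon)$.

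Replace each $f_i$ by $F_i$, using $s\mapsto s_1$ when $F_0$ is not a single coordinate. This gives a distribution $\mu''$ on at most $k$ honest inputs. Each table entry changes with probability $O(\epsilon)$, and a sum $X+Y$ reads five entries. Hence, for an absolute constant $C$ and all $s$ and $a$,
$$\left|\mathrm E_\mu(-1)^{\sigma+s_r+\langle\alpha,a\rangle}-\mathrm E_{\mu''}(-1)^{\sigma+s_r+\langle\alpha,a\rangle}\right|\le C\epsilon. \tag{2}$$

*Counting dimensions.* For $t\in[\ell]$ and $a\in\mathbb F_2^{4h}$, put
$$U^\mu(t,a)=\mathrm E_\mu\left[\mathbf 1[r=t]\,(-1)^{\sigma+\langle\alpha,a\rangle}\right].$$
This vector has $N=\ell m^2$ entries. The first expectation in (2) equals $\sum_t(-1)^{s_t}U^\mu(t,a)$, and similarly for the second. Maximizing over $s$, we get $\sum_t|U^\mu(t,a)-U^{\mu''}(t,a)|\le C\epsilon$ for every $a$. Thus
$$\|U^\mu-U^{\mu''}\|_1\le C\epsilon/\ell .$$
Moreover, $U^{\mu''}$ lies in the span of at most $k$ of the $N$ vectors $(t,a)\mapsto\mathbf 1[r=t](-1)^{\langle\alpha,a\rangle}$.

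Every $U$ with entries $\pm1/(\ell m)$ equals $U^\mu$ for some $\mu$. Indeed, by Parseval and Cauchy–Schwarz, the absolute values of the $m^2$ Fourier coefficients of $U(t,\cdot)$ sum to at most $1/\ell$. Use these absolute values as probabilities, and let $\sigma$ carry the signs. Split any remaining mass equally between two honest inputs that differ only in $\sigma$.

After rescaling by $\ell m$, Lemma 4(ii) gives $k=\Omega(\ell m^2)$, provided that $C\epsilon m\le1/8$.

Finally, let $m$ be the largest power of four not exceeding $\min\{1/(8C\epsilon),\,cn/4\}$, and let $\ell\ge1$ be the largest integer with $4^\ell m\le cn$. Then $m=\Omega(\min\{1/\epsilon,n\})$ and $\ell=\Omega(\log(2+\epsilon n))$, which gives the claim. □

## 5. Succinct Representations

Since we cannot store fewer permutations, we make each of them cheaper.

### 5.1. A dictionary for every RUM

A *list* is a sequence of distinct elements of a finite set $E$. For $H\subseteq E$, say that $e$ *precedes $H$ in the list $L$* if $e$ occurs in $L$ and no element of $H$ occurs at or before it. The next lemma adapts one rounding step from the work of Jiang et al. (2020) on stable committees.

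**Lemma 9.** *Consider finitely many lists with nonnegative weights of total $W$, and an integer $m\ge1$. In time polynomial in $m$ and the input size, one can find a set $H$ with $|H|\le m$ and a subfamily of* served *lists such that:*

*(i) the served lists have total weight at least $W/2$;*

*(ii) for each $e\in E$, the served lists in which $e$ precedes $H$ have total weight at most $4W/m$.*

We use it to merge items into blocks, in the manner of Borůvka's spanning tree algorithm.

**Theorem 10.** *For each RUM $D$ and $0<\delta\le1/2$, there are a key of $O(\delta^{-1}n\log n)$ bits and a map $\phi:\operatorname{supp}(D)\to\mathbf S_n$ such that:*

*(i) given the key, each $\phi(\pi)$ can be described with $O(n\log(1/\delta))$ bits;*

*(ii) for every pair of items, $\pi\sim D$ and $\phi(\pi)$ disagree on that pair with probability at most $\delta$.*

*Encoding and decoding take time polynomial in $n$, $1/\delta$, and the size of an explicit description of $D$.*

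*Proof.* We modify all permutations in the support, in rounds. Each permutation is kept partitioned into consecutive blocks. The lowest is the *ground*, and the others are *active*. Initially the ground is empty and every item is an active block. Let $W_i$ be the expected number of active blocks before round $i$, so that $W_0=n$.

*One round.* Let $E$ be the set of ordered pairs of distinct items. For each $\pi$ and each of its active blocks $X$, create a list of weight $D(\pi)$. It contains the pairs $(a,b)$ with $a\in X$ and $b$ in an active block below $X$. It is sorted by the block of $b$, nearest first. Apply Lemma 9 with $m_i=\lceil112\,(7/8)^i n/\delta\rceil$, obtaining a set $H_i$.

Each block $X$ whose list is served receives a *target*. If $(a,b)$ is the first element of $H_i$ in its list, the target is the block of $b$. If there is no such element, the target is the ground.

Targets lie lower, so within each permutation the arcs from blocks to their targets form a forest. Two-color this forest properly, and choose a color containing at least half of the served blocks. The served blocks of that color are the *movers*. No mover is the target of a mover.

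Move each mover to the top of its target and merge the two. Movers with a common target are stacked in the order of their smallest items. Each move eliminates one active block, so $W_{i+1}\le\frac34W_i$.

*Errors.* Let $a\in X$ and $b\in X'$, where $X'$ is below $X$. Blocks only move down, and targets stay put. So the order of $a$ and $b$ can change only if $X$ is a mover and $X'$ lies strictly between $X$ and its target. In that case, $(a,b)$ precedes $H_i$ in a served list.

Counting both orientations, a given pair changes order in round $i$ with probability at most $8W_i/m_i\le(\delta/14)(6/7)^i$. The sum over all rounds is at most $\delta/2$. We stop after $\lceil\log_{4/3}(4n/\delta)\rceil$ rounds, when an active block remains with probability at most $\delta/4$.

*Encoding.* The key lists the sets $H_i$, which contain $O(n/\delta)$ pairs in all. For each round, the *transcript* of $\pi$ contains two kinds of bits:

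- one bit per pair in $H_i$, saying whether that pair determined a mover's target;
- one bit per active block, in order of smallest item, saying whether it moved to the ground.

From the key and the transcript, a decoder can maintain the blocks and their internal orders. It never needs the order between active blocks.

The transcript has at most $n$ ones, one per move. The expected number of bits of the second kind is $\sum_iW_i\le4n$, so their number exceeds $16n/\delta$ with probability at most $\delta/4$. If this happens, or if an active block remains, let $\phi(\pi)$ be the identity, signaled by a flag bit.

Otherwise, let $\phi(\pi)$ be the final ground block. Its transcript has length $O(n/\delta)$ and at most $n$ ones. Writing the gaps between the ones in a self-delimiting binary code takes $O(n\log(1/\delta))$ bits, by concavity of the logarithm. The three sources of error add up to at most $\delta$. □

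### 5.2. Optimal sketches

Sampling from the law of $\phi(\pi)$, with $\delta=\epsilon/2$, already gives a RUM of $O(\epsilon^{-2}n\log n\log(1/\epsilon))$ bits with uniform error $\epsilon$. To remove the last factor we sample at several resolutions, as in the entropy estimates of Ball & Pajor (1990). The resulting sketch is a signed combination of permutations.

Fix a RUM $D$, and let $\phi_0$ send every permutation to the identity. We define $\phi_j$ for $j\ge1$, along with parameters $J$ and $K$, in two ways.

- **For $q=\infty$,** take $\phi_j$ from Theorem 10 with $\delta=2^{-j}$. Set $J=\lceil\log(4/\epsilon)\rceil$ and $K=216\,\epsilon^{-2}\ln n$.
- **For $q=2$,** cut $\pi$ into $2^j$ consecutive runs of length at most $\lceil n/2^j\rceil$, and sort each run by name. This needs $nj$ bits and no key, and alters at most a $2^{-j}$ fraction of the pairs. Set $J=\lceil2\log(4/\epsilon)\rceil$ and $K=64\,\epsilon^{-2}$.

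Let $Q_j=\mathrm E\,\chi(\phi_j(\pi))$ and $\tau(i)=\sum_{j>i}j2^{-j/2}$. Note that $\tau(i)\to0$ as $i\to\infty$.

**Lemma 11.** *For $q\in\{2,\infty\}$ and $0\le i<J$, some vector within $\|\cdot\|_q$-distance $3\epsilon/4$ of $P^D-Q_i$ can be described with $O(nK\tau(i)+nJ^2)$ bits, in addition to the keys.*

*Proof.* The choice of $J$ gives $\|P^D-Q_J\|_q\le\epsilon/4$. For $i<j\le J$, estimate $Q_j-Q_{j-1}$ by averaging $N_j=\lceil K2^{-j/2}\rceil$ independent copies of
$$\chi(\phi_j(\pi))-\chi(\phi_{j-1}(\pi)).$$
Each copy takes $O(nj)$ bits, which gives the stated size.

An entry of a copy lies in $\{-1,0,1\}$, and is nonzero with probability at most $3\cdot2^{-j}$. This holds for every entry if $q=\infty$, and on average over the entries if $q=2$. In the same sense, the entries of the sum of the estimates have variance at most $\sum_j3\cdot2^{-j}/N_j\le8/K$.

For $q=2$, Markov's inequality bounds the sampling error by $\epsilon/2$ with probability at least $1/2$. For $q=\infty$, each centered summand is at most $2/N_J\le6/(K\sqrt\epsilon)$ in absolute value. By Bernstein's inequality, an entry deviates by more than $\epsilon/2$ with probability at most $2e^{-K\epsilon^2/72}=2n^{-3}$. A union bound completes the proof. □

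**Theorem 12.** *If $\epsilon\ge n^{-1/2}$, then $\beta_1$ and $\beta_2$ are $\Theta(\epsilon^{-2}n)$. If $\epsilon\ge n^{-0.49}$, then $\beta_\infty=\Theta(\epsilon^{-2}n\log n)$. For an explicitly given RUM, such sketches can be computed in expected polynomial time and decoded in polynomial time.*

*Proof.* For the upper bounds, apply Lemma 11 with $i=0$, resampling until the error is small enough. The keys take $\sum_{j\le J}O(2^jn\log n)=O(\epsilon^{-1}n\log n)$ bits.

For the lower bounds, let $t$ be the largest odd integer at most $2^{-13}\epsilon^{-2}$, so that $\gamma_t\ge64\epsilon$ by Lemma 5. Take disjoint sets of items $A,B$ with $|A|=\lceil n/2\rceil$. We will give each of their items $v$ an unbiased random sign $g_v$. We then rank them as $B^-\prec A^-\prec B^+\prec A^+$, with any other items at the bottom. For $a\in A$ and $b\in B$,
$$\Pr[a\prec b]=\Pr[g_a=-1,\ g_b=1]=(1-\mathrm E\,g_ag_b)/4 .$$

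*Average error.* Let $B$ consist of $t$ classes of $\lfloor n/(2t)\rfloor$ items each. Draw $g$ uniformly from $\{\pm1\}^t$, and give class $i$ the sign $g_i$. Given $z\in\{\pm1\}^{A\times[t]}$, give $a\in A$ the sign $\operatorname{sgn}\langle z_a,g\rangle$. For $b$ in class $i$, we get $\Pr[a\prec b]=(1-\gamma_tz_{a,i})/4$.

At least a quarter of all pairs lie between $A$ and $B$. Averaging over each class, a sketch of average error $\epsilon$ therefore determines $z$ to within $\|\cdot\|_1$-distance $16\epsilon/\gamma_t\le1/4$. Lemma 4(i) gives $\beta_1\ge|A|t/6$.

*Uniform error.* We encode subsets, following Larsen & Nelson (2017). Let $B$ have $\lfloor n/2\rfloor$ items with independent signs. Give each $a\in A$ the majority sign of a set $S_a\subseteq B$ of size $t$. Then $\Pr[a\prec b]=(1-\gamma_t\mathbf 1[b\in S_a])/4$.

Distinct choices of the sets yield matrices at uniform distance at least $\gamma_t/4>2\epsilon$. Since $t\le n^{0.98}$, we obtain $\beta_\infty\ge|A|\log\binom{|B|}t=\Omega(nt\log n)$. □

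## 6. Support Size for Average Error

Dividing $\beta_1$ by the $n\log n$ bits of a permutation gives only $\kappa_1=\Omega(\epsilon^{-2}/\log n)$. Lemma 11 lets us charge $O(n)$ bits per permutation instead.

**Theorem 13.** *If $\epsilon\ge n^{-1/2}$, then $\kappa_1(n,\epsilon)$ and $\kappa_2(n,\epsilon)$ are $\Theta(\epsilon^{-2})$.*

*Proof.* The bound $\kappa_1\le\kappa_2=O(\epsilon^{-2})$, valid for every $\epsilon$, is Theorem 10 of Almanza et al. (2022). Let $k=\kappa_1(n,\epsilon)$, and let $i\ge1$ be a constant to be chosen.

Given any RUM, replace it by one of support size at most $k$, at average error $\epsilon$. We sketch the replacement using the maps for $q=2$. To describe $Q_i$ to within $\epsilon/4$, store $\phi_i(\pi)$ for each $\pi$ in the support, along with its weight rounded to a multiple of $\epsilon/(4k)$. This takes $O(kni)$ bits. Describe $P^D-Q_i$ by Lemma 11. The total error is at most $2\epsilon$, so
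$$\beta_1(n,2\epsilon)\le O(kni)+O(\epsilon^{-2}n\,\tau(i))+O(n\log^2(1/\epsilon)).$$

By Theorem 12, the left side is at least $c\,\epsilon^{-2}n$ for an absolute constant $c>0$. Choose $i$ so that the second term is at most a third of this. Then choose $\epsilon_0$ so that the same holds for the last term, and so that $J>i$. It follows that $k=\Omega(\epsilon^{-2})$. □

For smaller errors we need tests again. Those of Section 4 involve only $O(n)$ pairs, which average error barely sees. We replace them by one test spread over a constant fraction of all pairs.

**Theorem 14.** $\kappa_1(n,\epsilon)=\Omega(\min\{n^2,\ \epsilon^{-2}/\log^4(1/\epsilon)\})$.

*Proof.* Let $k=\kappa_1(n,\epsilon)$, and let $d$ be odd with $2^d\le n/10$. We use three layers of variables, with values written as $\pm1$. The first holds two vectors $g,g'\in\{\pm1\}^d$. The second and third hold variables $x_z$ and $y_z$, for $z\in\{\pm1\}^d$. An assignment is *honest* if $x_z=\operatorname{sgn}\langle z,g\rangle$ and $y_z=\operatorname{sgn}\langle z,g'\rangle$ for all $z$.

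Given a distribution $\mu$ on honest assignments, form the RUM of Section 3.3. Regard its three layers and seven posts as ten groups. Replace each item of a group $G$ by $\lfloor n/(10|G|)\rfloor$ consecutive clones, and put leftover items at the bottom. Each group now has at least $n/20$ clones.

Take a RUM of support size at most $k$ within average error $\epsilon$, and restrict it to one random clone of each item. Between any two groups, the expected average error is $O(\epsilon)$. Fix clones for which all these averages are $O(\epsilon)$, and let $\mu'$ be the resulting distribution on assignments. By Lemma 6, between any two layers, the correlations under $\mu$ and $\mu'$ differ by $O(\epsilon)$ on average.

*The test.* Consider
$$T=\operatorname{avg}_z\ x_z\langle z,g\rangle=\sum_{i=1}^d\operatorname{avg}_z\ z_i\,x_z\,g_i .$$
The number $T^\star=\operatorname{avg}_z|\langle z,g\rangle|$ does not depend on $g$, and $T=T^\star$ on honest assignments. Hence $\mathrm E_{\mu'}T\ge T^\star-O(d\epsilon)$.

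Since $|\langle z,g\rangle|\ge1$, we have $T\le T^\star-2\theta$, where $\theta$ is the fraction of $z$ with $x_z\ne\operatorname{sgn}\langle z,g\rangle$. Thus $\mathrm E_{\mu'}\theta=O(d\epsilon)$, and likewise for $y$.

Correcting the wrong variables gives a distribution $\mu''$ on at most $k$ honest assignments. The matrices $U^\mu(z,z')=\mathrm E_\mu\,x_zy_{z'}$ satisfy
$$\|U^\mu-U^{\mu''}\|_1=O(d\epsilon).$$

*Counting dimensions.* These matrices are odd in each argument. We may thus restrict them, without changing norms, to the $N=4^{d-1}$ entries with $z_1=z'_1=1$. Up to sign, there are $N$ honest matrices $xy^\top$, and $U^{\mu''}$ lies in the span of at most $k$ of them.

Let $U$ be odd in each argument, with entries $\pm1/(d2^d)$. Its Fourier coefficients $\widehat U(S,S')$ vanish unless $|S|$ and $|S'|$ are odd. Define
$$w(g,g')=\sum_{|S|,|S'|\text{ odd}}\frac{\widehat U(S,S')}{M_SM_{S'}}\prod_{i\in S}g_i\prod_{i\in S'}g'_i .$$
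By orthogonality,
$$U(z,z')=\operatorname{avg}_{g,g'}\ w(g,g')\operatorname{sgn}\langle z,g\rangle\operatorname{sgn}\langle z',g'\rangle .$$
By Parseval and Lemma 5, $\|w\|_1\le\|w\|_2\le d2^d\|U\|_2=1$. The honest matrices are closed under negation, so $U$ is in their convex hull. That is, $U=U^\mu$ for some $\mu$.

Lemma 4(ii) now gives $k=\Omega(4^d)$, provided that $d^22^d\epsilon$ is below a small absolute constant. Take the largest odd $d$ satisfying this and $2^d\le n/10$. □

## 7. Conclusions

We determined how many permutations are needed to preserve a RUM's head-to-head probabilities: up to constants for uniform error at every accuracy, and for average error down to $n^{-1/2}$. Below that, our average-error bounds leave a gap of at most $O(\log^4(1/\epsilon))$, and we do not know where in it the truth lies. It would also be interesting to know whether the optimal uniform sketch can be split into labels of $O(\epsilon^{-2}\log n)$ bits, one per item, so that each contest is predicted from its two labels alone.

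# Supplementary Material

## A. Missing Proofs

### A.1. Proof of Lemma 4

(i) Round the center of a ball to a sign vector. Any point of $\{\pm1\}^N$ in the ball differs from this vector in at most $N/4$ coordinates, since each disagreement contributes at least $1/N$ to its distance from the center. The number of such points is at most $\sum_{i\le N/4}\binom Ni\le2^{0.82N}\le2^{5N/6}$.

(ii) We may assume $1\le k\le N$. Each approximating vector has norm at most $2$ and lies in one of at most $(eN/k)^k$ subspaces of dimension at most $k$. By the volume bound, the ball of radius $2$ in each subspace has a $1/8$-net of size at most $33^k$. Balls of radius $1/4$ around the net points cover $\{\pm1\}^N$. By (i), $(33eN/k)^k\ge2^{N/6}$, which bounds $k/N$ away from zero. □

### A.2. Proof of Lemma 5

Write $d=2r+1$ and $|S|=2i+1$. By O'Donnell (2014, Theorem 5.19),
$$\gamma_d=4^{-r}\binom{2r}r,\qquad|M_S|=\gamma_d\binom ri\Big/\binom{2r}{2i}.$$
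We have $\gamma_1=1$, and $\gamma_d\ge1/(2\sqrt r)\ge(2d)^{-1/2}$ for $r\ge1$. Log-concavity of the binomial coefficients, followed by Cauchy–Schwarz, gives
$$\binom{2r}{2i}=\sum_j\binom rj\binom r{2i-j}\le\binom ri\sum_j\sqrt{\binom rj\binom r{2i-j}}\le\binom ri2^r .$$
Hence $|M_S|\ge2^{-r}(2d)^{-1/2}=(d2^d)^{-1/2}$. □

### A.3. Proof of Lemma 9

Let $\operatorname{load}_H(e)\in[0,W]$ be the total weight of the lists in which $e$ precedes $H$. Given a distribution $w$ on $E$, draw $e_0,\dots,e_m$ independently from it, and let $H=\{e_1,\dots,e_m\}$. In any list, at most one of the $m+1$ draws precedes the set of the others. By symmetry, $\mathrm E\operatorname{load}_H(e_0)\le W/(m+1)$. The method of conditional expectations therefore finds a set $H$ of size at most $m$ with $\mathrm E_{e\sim w}\operatorname{load}_H(e)\le W/m$.

Run multiplicative weights over $E$ against these responses. Its average regret after $T$ rounds is $O(W\sqrt{\log|E|/T})$ (Freund & Schapire, 1999). With $T=O(m^2\log(2|E|))$, we obtain sets $H^1,\dots,H^T$ whose average load on every $e$ is at most $2W/m$.

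For a list $L$, let $Z(L)$ consist of the elements that precede at least half of these sets in $L$. It is a prefix of $L$. For each $e$, the lists with $e\in Z(L)$ have total weight at most $4W/m$.

Say that $H^t$ serves $L$ if every element preceding $H^t$ in $L$ belongs to $Z(L)$. Property (ii) then holds for every $H^t$. If $Z(L)=L$, all the sets serve $L$. Otherwise, $H^t$ fails to serve $L$ only if the first element outside $Z(L)$ precedes $H^t$, and this happens for fewer than half of the indices $t$. By averaging, some $H^t$ serves lists of total weight at least $W/2$. □
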